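\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Hom}{\mathrm{Hom}}

\title{Minimal Redundancy for Continuous Eigenspace Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced models of elliptic problems are often built from the first $k$ eigenfunctions. Their span jumps when eigenvalues cross, whereas a neural network depends continuously on its input. A recently proposed way to ease learning is to predict a subspace of larger dimension $r$. We ask how large $r$ must be if one continuous predictor is to serve all potentials and diffusion coefficients. The answer is decided by the spatial dimension $D$. For any fixed small relative loss, the necessary redundancy $r-k$ is zero for $D=1$, of order exactly $k$ for $D=2$, and infinite for $D\geq 3$. On the square we give an explicit predictor with worst-case loss $O(k^2/r)$. With $r=k^2$ it contains the first $k$ eigenfunctions exactly. No spectral gap, genericity, bound on the coefficients or bound on the number of parameters is assumed. For $D\geq 3$ every continuous predictor, of any size, is orthogonal to $k-1$ of the $k$ target directions for some smooth potential. An obstruction remains even among operators whose second eigenvalue is at most double.
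\end{abstract}

\section{Introduction}
A reduced order model replaces a large problem by its restriction to a small subspace. When the problem depends on parameters, one can try to learn the subspace as a function of them. Fanaskov et al.\ \cite{subreg} call this task subspace regression. They observe that accuracy improves markedly when the network returns more vectors than the target has, a technique they name subspace embedding.

Their analysis covers differentiable curves of subspaces and elliptic operators with constant coefficients. Their experiments concern variable coefficients, where neither case applies: eigenvalues cross, so the target is discontinuous, and eigenfunctions move, so no fixed dictionary contains them. It is then unclear whether any finite redundancy gives the network a continuous function to learn.

We study this question in the following setting: (i) the input is an arbitrary elliptic operator of the form (\ref{eq:H}) below, (ii) the model is an arbitrary continuous map, (iii) the loss of \cite{subreg} is measured in the worst case. Lower bounds therefore hold for all architectures and all amounts of data.

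The closest existence theorem we know comes from band theory, where a similar enlargement is called disentanglement \cite{smv}. Cornean, Gontier, Levitt and Monaco \cite{cglm} place the lowest $k$ bands inside a smooth family of subspaces of dimension $k+1$, for at most three parameters and with assumptions on the crossings. On the negative side, Heightman et al.\ \cite{heightman} use characteristic classes to show that a continuous model with one output vector can be forced to be orthogonal to the ground states of a spin system. We know of no earlier bound on redundancy that is independent of both the number of parameters and the size of the coefficients.

We establish the following:
\begin{enumerate}
\item On the square, an explicit continuous subspace of dimension $k^2$ contains the first $k$ eigenfunctions of every operator. Dimension $2k-1$ suffices for the $k$-th eigenfunction alone, which is optimal within a factor of two.
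\item On the square, the least size that guarantees loss at most $\varepsilon k$ lies between $(2-3\varepsilon)k-1$ and $(3+1/\varepsilon)k$.
\item For $D\geq 3$ the best worst-case loss is exactly $k-1$, whatever the redundancy.
\item Bounded multiplicity does not imply bounded redundancy, so the planar result is not a consequence of the known multiplicity bounds.
\end{enumerate}

\section{Continuous subspace regression}
\subsection{Definition of the worst-case problem}
Let $\Omega=(0,1)^D$. We denote by $\mathcal H_D$ the set of Dirichlet operators
\begin{equation}\label{eq:H}
Hf=-\sum_{i=1}^D\partial_i(a_i\,\partial_i f)+Uf
\end{equation}
on real $L^2(\Omega)$, where the $a_i$ are Lipschitz and positive on $\overline\Omega$ and $U\in L^\infty(\Omega)$. The distance between two operators is the $L^\infty$ distance between their coefficients. We denote by $\mathcal H_D^\infty$ the set of operators $-\Delta+U$ with $U\in C^\infty(\overline\Omega)$, with the $C^\infty$ topology.

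Let $\lambda_1<\lambda_2\leq\cdots$ be the eigenvalues of $H$, and $\phi_1,\phi_2,\dots$ orthonormal eigenfunctions. The \emph{target} is $V_k(H)=\mathrm{span}\{\phi_1,\dots,\phi_k\}$. It involves a choice when $\lambda_k=\lambda_{k+1}$, and all choices lie in
\[
V_k^+(H)=\bigoplus_{\lambda\leq\lambda_k}\ker(H-\lambda).
\]

A \emph{predictor of size $r$} assigns to each $H$ an $r$-dimensional subspace $W(H)\subset L^2(\Omega)$ whose orthogonal projector $P_{W(H)}$ is norm-continuous in $H$. The loss of \cite{subreg} is
\[
L_1(W,V)=k-\mathrm{tr}(P_VP_W)=\sum_{i=1}^k\|(I-P_W)v_i\|^2,
\]
where $v_1,\dots,v_k$ is any orthonormal basis of $V$. In particular,
\begin{equation}\label{eq:sandwich}
\dim(V\cap W^\perp)\leq L_1(W,V)\leq k-\dim(V\cap W).
\end{equation}
Our object is the best worst-case loss
\[
\mathcal E_D(k,r)=\inf_{W}\ \sup_{H\in\mathcal H_D}L_1\big(W(H),V_k(H)\big),
\]
where $W$ runs over predictors of size $r$. Our upper bounds hold for every choice of the target, and our lower bounds use only operators for which it is unique.

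\subsection{Examples}
\textbf{Constant coefficients.} For $D=2$, $U=0$, $a_1=1+t$ and $a_2=1-t$, the target $V_2$ jumps at $t=0$. Still, all eigenfunctions of operators with constant coefficients are products of sines, and finitely many of them can occur among the first $k$. A constant predictor therefore has zero loss on this class. This is the observation behind \cite[Theorem 3]{subreg}.

\textbf{Deep wells.} A deep well on a small ball concentrates $\phi_1,\dots,\phi_k$ in that ball. As the ball shrinks, they become orthogonal to any fixed finite-dimensional space. Every constant predictor thus has worst-case loss $k$ on $\mathcal H_D$.

\textbf{Multiple eigenvalues.} Near a given $H$, the continuation of $V_k^+(H)$ is a predictor with zero loss. The local problem is therefore controlled by multiplicities. These are unbounded for $D\geq3$, as Colin de Verdi\`ere showed \cite{cdv}. In the plane the multiplicity of $\lambda_k$ is at most $2k-1$ \cite{cheng,nadirashvili}. Chen, Long and Zhang \cite{clz} recently found the sharp value $k$, for $k\geq3$, on plane domains and for Schr\"odinger operators on the sphere. Such results do not say whether local predictors can be joined into a global one.

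\section{Theoretical results}
We begin with the construction, continue with the obstructions, and then combine them.

\subsection{Subspace embedding in two dimensions}
\begin{theorem}\label{th:upper}
Let $D=2$ and $k\geq1$.
\begin{enumerate}
\item For every $r\geq 3k-2$ there is a predictor $W$ of size $r$ such that, for all $H\in\mathcal H_2$, the codimension of $W(H)\cap V_k^+(H)$ in $V_k^+(H)$ is at most
\[
\frac{(k-1)(k-2)}{r-3k+3}.
\]
\item There is a predictor of size $k^2$ that contains $V_k^+(H)$ for all $H\in\mathcal H_2$.
\item There is a predictor of size $2k-1$ that contains $\ker(H-\lambda_k)$ for all $H\in\mathcal H_2$.
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{app:upper}.\end{proof}

The proof looks for $r$ linear measurements, continuous in $H$, that miss few directions of $V_k^+$. For one eigenfunction, the first $2k-1$ Fourier coefficients of the boundary flux suffice. This follows from Courant's theorem by an argument familiar from multiplicity estimates \cite{am,hmn}. It does not extend to sums of eigenfunctions, which on a surface can have infinitely many nodal domains \cite{bls}.

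To handle sums, we encode the flux of each eigenfunction as a polynomial $p(z)$ and multiply it by $e^{\lambda z}$. The measurements are the first $r$ Taylor coefficients of the resulting sum. A Wronskian bounds the number of directions they miss, however close the eigenvalues are. This way of counting rank loss is known from subspace designs \cite{gk}.

\subsection{Obstructions to subspace embedding}
\begin{theorem}\label{th:lower}
Let $k\geq2$. In parts 1--3, $W$ is any predictor of size $r$ on $\mathcal H_D^\infty$, and the conclusion holds for some $H\in\mathcal H_D^\infty$ with $\lambda_k<\lambda_{k+1}$.
\begin{enumerate}
\item If $D\geq3$ and $r\geq k$, then $\dim(V_k(H)\cap W(H)^\perp)\geq k-1$.
\item If $D=2$ and $k\leq r\leq 2k-2$, then $\dim(V_k(H)\cap W(H)^\perp)\geq\lfloor(2k+1-r)/3\rfloor$. If $D=2$, $k=2$ and $r=3$, this dimension is at least $1$.
\item If $D=2$ and $r<k$, then $\lambda_k$ is simple and $\phi_k\perp W(H)$.
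\item Let $D\geq3$, and let $W$ be a predictor of any size defined only on $\{H\in\mathcal H_D^\infty:\lambda_2<\lambda_4\}$. Then $V_2(H)\cap W(H)^\perp\neq0$ for some $H$ with $\lambda_2<\lambda_3$.
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{app:lower}.\end{proof}

On the class in part 4, one of $V_2$ and $V_3$ is continuous near each operator, so three vectors always suffice locally. Globally no finite number does. In the plane, by contrast, four vectors suffice for all operators, including those with a triple second eigenvalue.

\subsection{Complexity of parametric eigenproblem}
\begin{theorem}\label{th:main}
Let $r\geq k\geq2$.
\begin{enumerate}
\item $\mathcal E_1(k,r)=0$.
\item $\mathcal E_2(k,r)\geq\left\lfloor\frac{2k+1-r}{3}\right\rfloor$. For $r\geq3k-2$ we have $\mathcal E_2(k,r)\leq\left\lfloor\frac{(k-1)(k-2)}{r-3k+3}\right\rfloor$. Moreover, $\mathcal E_2(2,3)=1$ and $\mathcal E_2(2,4)=0$.
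\item $\mathcal E_D(k,r)=k-1$ for $D\geq3$.
\item For $0<\varepsilon<1/3$ let $r_D$ be the least $r\geq k$ with $\mathcal E_D(k,r)\leq\varepsilon k$. Then
\[
r_1=k,\qquad (2-3\varepsilon)k-1\leq r_2\leq(3+1/\varepsilon)k,\qquad r_D=\infty\quad(D\geq3).
\]
\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{app:main}.\end{proof}

Thus in the plane an output larger than the target by a constant factor is both necessary and sufficient. For $D\geq3$ no predictor has a better guarantee than one that only tracks the ground state.

\section{Conclusion}
Redundancy removes all discontinuities of the eigenspace map in two dimensions, at a cost that depends on $k$ alone. In higher dimensions a guarantee of small loss must use further information about the inputs, such as a bound on the coefficients or their distribution. Our results concern what continuous models can represent, and give no estimate of average error or of training cost.

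We determined the order of the redundancy for fixed relative loss, but not for zero loss. In the plane the least size with zero loss is $4$ for $k=2$, and lies between $2k-1$ and $k^2$ in general. We do not know whether it is $O(k)$.

\appendix
\section{Proof of Theorem 1}\label{app:upper}
For $f,g\in H^1(\Omega)$ write $b_H(f,g)=\int_\Omega\big(\sum_i a_i\,\partial_if\,\partial_ig+Ufg\big)$. Two standard facts, valid for every $D$, will be used.

\textbf{Continuity.} The form $b_H$ is norm-continuous in $H$. Near any given operator and for large $c$, the resolvent $(H+c)^{-1}:L^2\to H_0^1$ is therefore norm-continuous. Hence the eigenvalues are continuous, and $V_k(H)$ is continuous wherever $\lambda_k<\lambda_{k+1}$. Suppose $g_H(t)$ is jointly continuous in $(H,t)$ and vanishes for $t\geq\lambda_k(H)+1$. Then $g_H(H):L^2\to H_0^1$ is norm-continuous. Indeed, it is the product of the resolvent and of $(H+c)g_H(H)$, and the latter is a continuous function of the resolvent.

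\textbf{Unique continuation.} If the leading coefficients are Lipschitz and the potential is bounded, a weak solution on a connected open set that vanishes on a ball is zero \cite{gl}. The same follows for a finite sum of eigenfunctions, since polynomials in $H$ isolate its components and preserve vanishing on the ball. Fix a small ball $O\subset\Omega$ and an injective linear map $Z:\R^r\to C_c^\infty(\Omega\setminus\overline O)$. Then for every $H$,
\begin{equation}\label{eq:Z}
\text{no nonzero element of }Z(\R^r)\text{ is a finite sum of eigenfunctions of }H.
\end{equation}

\subsection{From measurements to subspaces}
Let $\chi_H(t)$ be one of the two cutoffs
\begin{equation}\label{eq:chi}
\min\{1,(1+\lambda_k-t)_+\},\qquad (1-|t-\lambda_k|)_+ .
\end{equation}
The space $V(H)=\ker(I-\chi_H(H))$ is $V_k^+(H)$ in the first case and $\ker(H-\lambda_k)$ in the second. Let $F(H)$ be the span of the eigenfunctions with eigenvalue below $\lambda_k+1$.

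\begin{lemma}\label{le:lift}
Let $T_H:L^2\to\R^r$ be linear, norm-continuous in $H$, and zero on $F(H)^\perp$. Let $s\geq 0$ be an integer with $\dim(V(H)\cap\ker T_H)\leq s$ for all $H$. Then there is a predictor $W$ of size $r$ such that $W(H)\cap V(H)$ has codimension at most $s$ in $V(H)$ for all $H$.
\end{lemma}
\begin{proof}
We drop $H$ from the notation. The operator $A=I-\chi(H)+T^*T$ is nonnegative and norm-continuous. It preserves $F$ and is the identity on $F^\perp$, so its spectrum is finite. Its kernel is $V\cap\ker T$. Hence the min--max value
\[
\tau=\inf_{\dim L=s+1}\ \max_{f\in L,\ \|f\|=1}\langle Af,f\rangle
\]
is positive, and it is continuous in $H$. The span $N$ of the eigenvectors of $A$ with eigenvalue less than $\tau$ has dimension at most $s$.

Let $G$ be the function $t\mapsto1/\max\{t,\tau\}$ applied to $A$, and put
\[
Y_0=GT^*,\qquad Y=Y_0+Z(I-TY_0).
\]
Both maps $\R^r\to L^2$ are continuous in $H$, and the range of $Y_0$ lies in $F$. If $Yy=0$, then (\ref{eq:Z}) gives $Y_0y=0$ and $y-TY_0y=0$, so $y=0$. Thus $W=Y(\R^r)$ is a predictor of size $r$.

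Let $f\in V\cap N^\perp$. Then $Af=T^*Tf$ and $GAf=f$, so $Y_0Tf=f$. Consequently $YTf=f+Z(Tf-Tf)=f$, and $f\in W$.
\end{proof}

\subsection{Boundary flux}
From now on $D=2$. Let $u\neq0$ satisfy $Hu=\lambda u$. Reflect $u$ oddly and the coefficients evenly across the sides of the square. This gives a weak solution on $\R^2$ of an equation with Lipschitz leading coefficients and bounded potential. By interior regularity \cite[Chapter 8]{gt}, $u\in H^2(\Omega)\cap C^1(\overline\Omega)$.

Let $\nu$ be the outer normal. The flux $h=\sum_ia_i\nu_i\,\partial_iu$ is continuous on $\partial\Omega$, and it vanishes at the corners because $\nabla u$ does. It is not identically zero. Otherwise the extension of $u$ by zero across a side would be a weak solution, contrary to unique continuation.

Parametrise $\partial\Omega$ by $\theta\in\R/2\pi\mathbb Z$, proportionally to arc length. Fix Lipschitz functions $\psi_0$, $\psi_{2i-1}$, $\psi_{2i}$ on $\overline\Omega$ with boundary values $1$, $\cos i\theta$, $\sin i\theta$. By Green's formula,
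\begin{equation}\label{eq:green}
m_l(u):=\int_{\partial\Omega}h\,\psi_l=b_H(u,\psi_l)-\langle Hu,\psi_l\rangle .
\end{equation}

\begin{lemma}\label{le:flux}
If $\lambda=\lambda_j$, then $m_l(u)\neq0$ for some $l\leq2j-2$.
\end{lemma}
\begin{proof}
Suppose not. The Sturm--Hurwitz theorem says that a nonzero continuous function on the circle, orthogonal to the trigonometric polynomials of degree less than $j$, takes alternating signs at some $2j$ cyclically ordered points. Choose such points for $h$. Near each of them $u$ has the sign of $-h$ inside $\Omega$, so each point is attached to one nodal domain.

Partition the points according to these domains. Two blocks cannot interlace, because paths in the square that join interlacing pairs of boundary points must meet. Neighbouring points have opposite signs and lie in different blocks.

Any such partition has at least $j+1$ blocks. This is clear for $j=1$. In general, a non-crossing partition has a block of consecutive points, which here must be a single point. Deleting this point and one neighbour leaves $2j-2$ alternating points and removes at least one block, so induction applies.

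Hence $u$ has at least $j+1$ nodal domains. This contradicts Courant's theorem, whose proof we recall. Some nonzero combination of the restrictions of $u$ to $j$ of the domains is orthogonal to $\phi_1,\dots,\phi_{j-1}$. Its Rayleigh quotient is $\lambda_j$, so it is an eigenfunction. It vanishes on a remaining domain, which is impossible.
\end{proof}

\subsection{A Wronskian count}
\begin{lemma}\label{le:wronski}
Let $p_1(z)e^{\mu_1z},\dots,p_N(z)e^{\mu_Nz}$ be linearly independent, where the $p_i$ are polynomials. Suppose their span contains a subspace of dimension $\sigma$ whose elements vanish to order at least $r$ at $0$. Then $\sigma(r-N+\sigma)\leq\sum_i\deg p_i$.
\end{lemma}
\begin{proof}
The Wronskian of linearly independent entire functions is not identically zero. Here it is $e^{(\mu_1+\dots+\mu_N)z}$ times a polynomial of degree at most $\sum_i\deg p_i$. So its order at $0$ is at most $\sum_i\deg p_i$.

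A change of basis multiplies the Wronskian by a nonzero constant. Take a basis whose orders at $0$ are $o_1<\dots<o_N$. Every term of the determinant then has order at least $\sum_i(o_i-i+1)$. All these summands are nonnegative. Since $o_{N-\sigma+1}\geq r$, the last $\sigma$ of them are at least $r-N+\sigma$.
\end{proof}

\subsection{Parts 1, 2 and 3}
Put $\omega_0(t)=1$ and $\omega_{2i-1}(t)=\omega_{2i}(t)=(t-\lambda_i)_+$ for $1\leq i<k$. For $u\in\ker(H-\lambda)$ define
\[
p_u(z)=\sum_{l=0}^{2k-2}\omega_l(\lambda)\,m_l(u)\,z^l .
\]
Suppose $u\neq0$ and $\lambda\leq\lambda_k$, and let $j$ be the least index with $\lambda_j=\lambda$. Then $\omega_l(\lambda)\neq0$ exactly when $l\leq2j-2$. Lemma~\ref{le:flux} gives
\begin{equation}\label{eq:degree}
p_u\neq0,\qquad\deg p_u\leq2j-2 .
\end{equation}

For $f\in L^2$ with eigenspace components $f_\lambda$ set
\[
\Phi_f(z)=\sum_\lambda\chi_H(\lambda)\,p_{f_\lambda}(z)\,e^{\lambda z}.
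\]
The sum is finite. Let $T_Hf\in\R^r$ consist of the Taylor coefficients of $\Phi_f$ at $0$ of orders $0,\dots,r-1$. By (\ref{eq:green}), the coefficient of $z^d$ is
\[
\sum_{l+i=d}\Big(b_H\big(g_{li}(H)f,\psi_l\big)-\big\langle Hg_{li}(H)f,\psi_l\big\rangle\Big),\qquad g_{li}(t)=\chi_H(t)\,\omega_l(t)\,\frac{t^i}{i!},
\]
where $0\leq l\leq 2k-2$ and $i\geq0$. So $T_H$ is norm-continuous in $H$ and vanishes on $F(H)^\perp$. By Lemma~\ref{le:lift}, it remains to bound $\sigma=\dim(V(H)\cap\ker T_H)$.

For part 1 take the first cutoff in (\ref{eq:chi}). Let $n\leq k-1$ be the number of eigenvalues below $\lambda_k$, counted with multiplicity. Project $V(H)\cap\ker T_H$ orthogonally to $\ker(H-\lambda_k)$, and choose a basis $u_1,\dots,u_q$ of the image. Then $q\leq\sigma$ and
\[
V(H)\cap\ker T_H\subset\mathrm{span}\{\phi_1,\dots,\phi_n,u_1,\dots,u_q\}.
\]
Distinct exponentials are linearly independent over the polynomials, so (\ref{eq:degree}) shows that $f\mapsto\Phi_f$ is injective on $V(H)$. It also gives $\deg p_{\phi_j}\leq2j-2$ and $\deg p_{u_i}\leq2n$. Lemma~\ref{le:wronski} with $N=n+q$ yields
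\[
\sigma(r-n)\leq\sigma(r-n-q+\sigma)\leq n(n-1)+2nq\leq n(n-1)+2n\sigma .
\]
Since $r-3n\geq r-3k+3>0$, we obtain
\[
\sigma\leq\frac{n(n-1)}{r-3n}\leq\frac{(k-1)(k-2)}{r-3k+3}.
\]
This proves part 1. For $r=k^2\geq3k-2$ the denominator exceeds the numerator by one, which proves part 2.

For part 3 take the second cutoff and $r=2k-1$. If $0\neq u\in\ker(H-\lambda_k)$, then $\Phi_u=p_ue^{\lambda_kz}$ vanishes to order at most $2k-2$ at $0$. Thus $\sigma=0$. \qed

\section{Proof of Theorem 2}\label{app:lower}
We build families of matrices with topologically nontrivial targets and then realise them by potentials. Both the transversality condition and the use of thickened graphs follow Colin de Verdi\`ere \cite{cdv,cdv2}.

\subsection{Matrices on graphs}
For a finite simple graph $\Gamma$, let $\mathcal S(\Gamma)$ be the space of real symmetric matrices indexed by its vertices whose off-diagonal entries vanish outside the edges. Let $\mathcal M(\Gamma)$ be the open subset where all edge entries are negative. We identify matrices with quadratic forms.

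Call $M\in\mathcal M(\Gamma)$ \emph{stable of type $(n,m)$} if it has $n$ negative eigenvalues, its kernel has dimension $m$, and every quadratic form on the kernel is the restriction of an element of $\mathcal S(\Gamma)$.

\begin{lemma}\label{le:graph}
\begin{enumerate}
\item The complete graph on $m+1$ vertices carries a stable matrix of type $(1,m)$.
\item For every $n\geq2$, some planar graph carries a stable matrix of type $(n,n+1)$.
\end{enumerate}
\end{lemma}
Planar matrices with these eigenvalue counts are constructed in \cite[Section 6]{clz}, and we claim no novelty for this lemma. We include a proof of the exact form we need.

\begin{proof}
For part 1 take all entries equal to $-1$. Part 2 takes four steps.

\emph{Step 1: a word.} For $1\leq i\leq n-1$ let $\tau_i$ be the linear map of $(y_0,\dots,y_n)$ that replaces $y_i$ by $y_i+(-1)^i(y_{i+1}-y_{i-1})$. Given a word $i_1,\dots,i_J$ and a symmetric matrix $X_0$, put $X_t=\tau_{i_t}X_{t-1}\tau_{i_t}^\top$. Call $X_0$ \emph{hidden} if $X_0,\dots,X_J$ all have zero tridiagonal part. The hidden matrices form a linear space.

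Let $X\neq0$ be symmetric with zero tridiagonal part, and choose $X_{i,i+d}\neq0$ with $d\geq2$ minimal. The entry $(i+1,i+d)$ of $\tau_{i+1}X\tau_{i+1}^\top$ is $\pm X_{i,i+d}$, so the minimal distance drops. After finitely many such letters the tridiagonal part is nonzero. Applying this to $X_J$, we can extend any word with a nonzero hidden matrix so that the space of hidden matrices shrinks. We may therefore fix a word that contains every letter and has no nonzero hidden matrix.

\emph{Step 2: a nonnegative form.} Draw $n$ wires across a rectangle from left to right, so that the $t$-th crossing exchanges the wires at heights $i_t$ and $i_t+1$. The wires cut the rectangle into cells. A vertical line that avoids the crossings meets $n+1$ cells, at levels $0,\dots,n$. A crossing with letter $i$ has left and right cells $\mathrm L,\mathrm R$ at level $i$, a top cell $\mathrm T$ at level $i+1$, and a bottom cell $\mathrm B$ at level $i-1$. For a function $f$ on the cells put
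\[
\ell_t(f)=f_{\mathrm R}-f_{\mathrm L}-(-1)^{i_t}(f_{\mathrm T}-f_{\mathrm B}),\qquad Q(f)=\sum_t\ell_t(f)^2 .
\]
The equations $\ell_t=0$ are discrete Cauchy--Riemann equations. A solution has arbitrary values $y$ on the leftmost cells, and values $\tau_{i_t}\cdots\tau_{i_1}y$ along a vertical line just after crossing $t$. So $K=\ker Q$ has dimension $n+1$.

Each crossing contributes $-1$ to the entries $\mathrm{LR}$ and $\mathrm{TB}$ of $Q$. The other off-diagonal contributions belong to pairs of cells separated by a wire segment. A segment at height $h$ receives $(-1)^h$ from a crossing at its left end and $-(-1)^h$ from a crossing at its right end. These cancel, except on the $2n$ segments that reach the sides of the rectangle. There they give $n$ entries $+1$ and $n$ entries $-1$.

Let $\Gamma_0$ be the graph of the nonzero off-diagonal entries of $Q$. Its edges are the opposite pairs at crossings, together with the cycle through the $2n$ cells that touch the boundary. To see that it is planar, glue two copies of the rectangle along their boundaries and draw the cycle on the seam. Each crossing has one opposite pair with even levels and one with odd levels. Draw the even pairs through their crossing points on one copy, and the odd pairs on the other.

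\emph{Step 3: restriction to $K$ is onto.} Suppose $\mathcal S(\Gamma_0)$ does not give all quadratic forms on $K$. By duality there is a symmetric matrix $X\neq0$, with columns in $K$, that vanishes on the diagonal and on the edges of $\Gamma_0$. Applying $\ell_t$ to the columns $\mathrm L$, $\mathrm R$ and $\mathrm T$ gives
\[
X_{\mathrm{BL}}=X_{\mathrm{TL}}=X_{\mathrm{TR}}=X_{\mathrm{BR}} .
\]
Following each wire from its left end, we find that $X$ vanishes on every pair of cells separated by a segment. The principal submatrices $X_t$ along the vertical lines thus have zero tridiagonal part, and they obey the recursion of Step 1. Hence $X_0=0$. Elements of $K$ are determined by their leftmost values, so $X=0$, a contradiction.

\emph{Step 4: signs.} Subdivide each of the $n$ edges $e=cc'$ with entry $+1$ by a new vertex with coordinate $g_e$. The resulting graph $\Gamma$ is planar. For $B\in\mathcal S(\Gamma_0)$ put
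\[
\widetilde B(f,g)=B(f)-\sum_{e=cc'}B_{cc'}\,(g_e+f_c+f_{c'})^2,
\]
where the sum is over the subdivided edges. The terms $f_cf_{c'}$ cancel, so $\widetilde B\in\mathcal S(\Gamma)$, and $\widetilde Q\in\mathcal M(\Gamma)$. The form $\widetilde Q$ is congruent to $Q\oplus(-I_n)$. Its kernel is $\{f\in K,\ g_e=-f_c-f_{c'}\}$, and there $\widetilde B(f,g)=B(f)$. By Step 3, $\widetilde Q$ is stable of type $(n,n+1)$.
\end{proof}

\subsection{From matrices to potentials}
We write $\mu_j(M)$ for the eigenvalues of a matrix in increasing order, and $V_k(M)$ for the span of its first $k$ eigenvectors.

\begin{lemma}\label{le:realise}
Let $D\geq2$, and let $\Gamma$ have $N$ vertices and be planar if $D=2$. Let $x\mapsto M_x\in\mathcal M(\Gamma)$ be continuous on a compact metric space $X$. For small $\delta>0$ there are continuous families $H_x=H_{x,\delta}\in\mathcal H_D^\infty$ with the following properties.
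\begin{enumerate}
\item For $j\leq N$, $\lambda_j(H_x)/\delta\to\mu_j(M_x)$ uniformly on $X$ as $\delta\to0$.
\item If $k<N$ and $\mu_k<\mu_{k+1}$ on a closed set $X'\subset X$, then for small $\delta$ the spaces $V_k(H_x)$ and $V_k(M_x)$ form isomorphic vector bundles over $X'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Embed $\Gamma$ in $\Omega$ with straight edges, by F\'ary's theorem if $D=2$ and by general position otherwise. Take equal small balls about the vertices, and cut off equal small caps in the directions of the incident edges. Call the remaining convex sets the rooms $B_i$, and their volumes $\beta_i$. For each edge $e=ij$, join the two flat faces by a right cylinder $S_e$ of length $\ell_e$ and cross-section $\alpha_e$. For small caps these tubes have disjoint closures and meet the closed rooms only in their bases.

With $y_i=\sqrt{\beta_i}\,\xi_i$ we can write
\[
y^\top M_xy=\sum_{e=ij}c_e(\xi_i-\xi_j)^2+\sum_id_iy_i^2,
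\]
where $c_e>0$ and $d_i\in\R$ are continuous in $x$.

For each room or tube $A$ choose a smooth $\zeta_A$ with $1_A\leq\zeta_A\leq1$. We require that the $\zeta_{B_i}$ have disjoint supports and that $C_\delta=\bigcup_A(\mathrm{supp}\,\zeta_A\setminus A)$ has measure at most $\delta^{2D}$. Put
\[
\rho=\delta^2+\sum_i\zeta_{B_i}+\delta\sum_e\frac{c_e\ell_e}{\alpha_e}\zeta_{S_e},\qquad P=\delta\sum_id_i\zeta_{B_i},\qquad \mathcal Q(f)=\int_\Omega\rho\,(|\nabla f|^2+Pf^2).
\]
Let $\|\cdot\|_\rho$ be the norm of $L^2(\Omega,\rho)$. The isometry $f\mapsto\sqrt\rho\,f$ turns $\mathcal Q$, on $H_0^1$, into the form of
\[
H_x=-\Delta+P+\frac{\Delta\sqrt\rho}{\sqrt\rho}.
\]
We work with $\mathcal Q$. All estimates below are uniform in $x$.

\emph{Upper bound.} Fix a linear map $y\mapsto Ey$ into the Lipschitz functions with compact support in $\Omega$, such that $Ey=\xi_i$ on $B_i$ and $Ey$ is an affine function of the axial coordinate on each tube. Then
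\[
\|Ey\|_\rho^2=(1+O(\delta))|y|^2,\qquad \mathcal Q(Ey)=\delta\,y^\top M_xy+O(\delta^2)|y|^2 .
\]
By min--max, $\lambda_j/\delta\leq\mu_j+o(1)$ for $j\leq N$.

\emph{Lower bound.} Let $f$ lie in the span of the first $N$ eigenfunctions, with $\|f\|_\rho=1$. The upper bound and $P=O(\delta)$ give $\int\rho|\nabla f|^2=O(\delta)$. Therefore
\[
\|\nabla f\|^2_{L^2(B_i)}=O(\delta),\qquad\|\nabla f\|^2_{L^2(S_e)}=O(1),\qquad\|f\|^2_{H^1(\Omega)}=O(1/\delta).
\]
Let $\xi_i=O(1)$ be the mean of $f$ on $B_i$, and put $Rf=(\sqrt{\beta_i}\,\xi_i)_i$. The Poincar\'e and trace inequalities give $f-\xi_i=O(\sqrt\delta)$ in $L^2(B_i)$ and in $L^2(\partial B_i)$. Integration along the axis of a tube then gives
\[
\|f\|_{L^2(S_e)}=O(1),\qquad\int_{S_e}|\nabla f|^2\geq\frac{\alpha_e}{\ell_e}(\xi_i-\xi_j)^2-o(1).
\]
By the H\"older and Sobolev inequalities, $\int_{C_\delta}f^2\leq|C_\delta|^{1/D}\|f\|^2_{L^{2D/(D-1)}}=O(\delta)$. So the integral of $\rho f^2$ outside the rooms is $O(\delta)$, while $\rho=1+O(\delta)$ inside them. Altogether,
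\begin{equation}\label{eq:R}
|Rf|^2=1+o(1),\qquad (Rf)^\top M_x(Rf)\leq \mathcal Q(f)/\delta+o(1).
\end{equation}
Thus $R$ is injective on the span of the first $j\leq N$ eigenfunctions, and min--max gives $\mu_j\leq\lambda_j/\delta+o(1)$. This proves part 1.

For part 2, note first that part 1 gives $\lambda_k<\lambda_{k+1}$ on $X'$. Let $\Pi$ be the orthogonal projector onto $V_k(M_x)$, and let $f$ be a unit vector in the span of the first $k$ eigenfunctions. If $\Pi Rf=0$, then (\ref{eq:R}) gives $\mu_{k+1}\leq\mu_k+o(1)$, which is false for small $\delta$. So $u\mapsto\Pi R(u/\sqrt\rho)$ is a bundle isomorphism.
\end{proof}

\subsection{Parts 1, 2 and 3}
We use Stiefel--Whitney classes $w_i$, with coefficients modulo $2$ \cite{ms}. If the top class of a bundle is nonzero, every continuous section has a zero. If the rank equals the dimension of a closed base manifold, the top class counts the zeros of a transverse section modulo $2$.

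Let $M$ be stable of type $(n,m)$, with kernel $K$, on a graph allowed in Lemma~\ref{le:realise}. Choose a linear map $S\mapsto B(S)\in\mathcal S(\Gamma)$, defined on the symmetric operators on $K$, such that $B(S)$ restricts to the form of $S$. Put
\begin{equation}\label{eq:family}
M_S=M-\eta B(S).
\end{equation}
For $S$ in a compact set and small $\eta>0$ we have $M_S\in\mathcal M(\Gamma)$. By first-order perturbation theory \cite[Chapter II]{kato}, $\mu_{n+1},\dots,\mu_{n+m}$ are the eigenvalues of $-\eta S$ up to a uniform error $O(\eta^2)$.

Let $1\leq q<m$ and $k=n+q$, and take $S=P_L$ with $L$ in the Grassmannian $\Gr(q,K)$. Then $\mu_k<\mu_{k+1}$. As $\eta\to0$, the space $V_k(M_S)$ tends uniformly to the sum of $L$ and the negative eigenspace of $M$. Fix a small $\eta$ and apply Lemma~\ref{le:realise}. We obtain a continuous family $H_L\in\mathcal H_D^\infty$ with $\lambda_n<\lambda_{n+1}$ and $\lambda_k<\lambda_{k+1}$, and bundle isomorphisms
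\begin{equation}\label{eq:bundles}
V_n(H_L)\cong\R^n,\qquad V_k(H_L)\cong\R^n\oplus L .
\end{equation}
Since $\mathcal H_D^\infty$ is convex, the bundle $W(H_L)$ is trivial.

\begin{lemma}\label{le:euler}
If $r\leq n+m-q$, then $\dim(V_k(H_L)\cap W(H_L)^\perp)\geq q$ for some $L$.
\end{lemma}
\begin{proof}
The pairs $(L,\Xi)$ with $L\in\Gr(q,K)$ and $\Xi\in\Gr(q,\R^n\oplus L)$ form a closed manifold of dimension $q(n+m-q)$. It carries the rank $q$ bundle $\Xi$.

Fix $L_0$ and a linear surjection $\R^n\oplus K\to\R^{n+m-q}$ with kernel $0\oplus L_0$. Its restriction to $\Xi$ is a section of $\Hom(\Xi,\R^{n+m-q})$ whose only zero is $(L_0,0\oplus L_0)$. Near this point $\Xi$ determines $L$ and is the graph of an arbitrary small linear map on $L_0$. The section is that linear map, so the zero is transverse.

Hence $w_q(\Xi)^{n+m-q}\neq0$, and so $w_q(\Xi)^r\neq0$. This is the top class of $\Hom(\Xi,W)$. Regard $\Xi$ as a subspace of $V_k(H_L)$ by (\ref{eq:bundles}). Orthogonal projection onto $W(H_L)$ is then a section of $\Hom(\Xi,W)$, and it must vanish somewhere.
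\end{proof}

For part 1 apply Lemma~\ref{le:euler} to a complete graph, with $n=1$, $q=k-1$ and $m=r+k-2$.

For part 2 with $k=2$ use the complete graph on four vertices, which is planar. Here $n=1$, $m=3$ and $q=1$, so all $r\leq3$ are covered. For $k\geq3$ put $q=\lfloor(2k+1-r)/3\rfloor$ and $n=k-q$. Since $1\leq q\leq(k+1)/3$, we have $n\geq2$ and $q\leq n$. Take the planar matrix of type $(n,m)$ with $m=n+1$. Then $n+m-q=2k+1-3q\geq r$, as required.

For part 3 take $q=1$ and a planar matrix of type $(k-1,k)$; for $k=2$ the triangle provides one. The base is $\R P^{k-1}$, and $\lambda_k$ is simple. By (\ref{eq:bundles}), the line bundle $\Lambda$ spanned by $\phi_k$ has $w_1(\Lambda)=x$, the generator of the cohomology ring. The top class of $\Hom(\Lambda,W)$ is $x^r$, which is nonzero for $r<k$. So the projection of $\phi_k$ onto $W$ vanishes somewhere.

\subsection{Part 4}
The domain of $W$ is no longer convex, so we cannot assume that $W$ is trivial. Take a stable matrix of type $(1,m)$ with $m=r+2$. Let $\mathcal F$ be the manifold of ordered pairs $(L,L')$ of orthogonal lines in $K$, and put
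\[
X=\{tP_L+(1-t)P_{L'}:(L,L')\in\mathcal F,\ 0\leq t\leq1\},\qquad X'=\{P_L\}\cong\R P^{m-1}.
\]
For $S\in X$ the matrix (\ref{eq:family}) has $\mu_2\leq-\eta/2+O(\eta^2)$ and $\mu_4=O(\eta^2)$. Lemma~\ref{le:realise} therefore gives operators $H_S$ with $\lambda_2<\lambda_4$ on all of $X$. On $X'$ they satisfy $\lambda_2<\lambda_3$ and $V_2(H_S)\cong\R\oplus L$. In particular, $W(H_S)$ is a vector bundle over $X$.

Let $x$ generate the cohomology of $X'$, and write $w_i(W|_{X'})=c_ix^i$. The two projections $\mathcal F\to X'$ are homotopic as maps into $X$. Hence $c_ix_1^i=c_ix_2^i$, where $x_1$ and $x_2$ are the two pullbacks of $x$.

The first projection is a projective bundle with fibre $\R P^{m-2}$. By the Leray--Hirsch theorem, the monomials $x_1^ax_2^b$ with $a\leq m-1$ and $b\leq m-2$ form a basis of the cohomology of $\mathcal F$. So $x_1^i\neq x_2^i$, and thus $c_i=0$, for $1\leq i\leq r$.

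The top class of $\Hom(L,W)$ over $X'$ is therefore $\sum_{i=0}^rw_i(W)x^{r-i}=x^r\neq0$. At some point of $X'$, the line in $V_2(H_S)$ that corresponds to $L$ is orthogonal to $W(H_S)$. \qed

\section{Proof of Theorem 3}\label{app:main}
\begin{enumerate}
\item For $D=1$ all Dirichlet eigenvalues are simple, so $V_k(H)$ is continuous. Add a fixed subspace of $Z(\R^r)$ of dimension $r-k$. The sum is direct by (\ref{eq:Z}), so it is a predictor of size $r$ with zero loss.
\item In every dimension $\lambda_1$ is simple. Enlarging $V_1(H)$ in the same way gives $\mathcal E_D(k,r)\leq k-1$, and in particular $\mathcal E_2(2,3)\leq1$. A predictor on $\mathcal H_D$ restricts to one on $\mathcal H_D^\infty$. The remaining claims therefore follow from (\ref{eq:sandwich}), part 1 of Theorem~\ref{th:upper} and part 2 of Theorem~\ref{th:lower}.
\item The upper bound was just proved. The lower bound follows from (\ref{eq:sandwich}) and part 1 of Theorem~\ref{th:lower}.
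\item If $\mathcal E_2(k,r)\leq\varepsilon k$, then $(2k-1-r)/3\leq\lfloor(2k+1-r)/3\rfloor\leq\varepsilon k$, so $r\geq(2-3\varepsilon)k-1$. For $r=\lfloor(3+1/\varepsilon)k\rfloor$ we have $r-3k+3\geq k/\varepsilon$, so $\mathcal E_2(k,r)\leq\varepsilon k$. The other two cases follow from parts 1 and 3, since $k-1>\varepsilon k$. \qed
\end{enumerate}

\end{document}
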